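# Feasibility of Robust Data-Driven Control Synthesis with Actuation Uncertainty: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor, Dorobantu, Dean, Recht, Yue, and Ames proposed a data-driven robust controller, specified by a second-order cone program, for control-affine systems with unconstrained inputs. Their main theorem states that, for a bounded uncertainty set, the program is feasible exactly when the possible Lie derivatives avoid an open ray. We show that this can fail when the possible Lie derivatives include the endpoint of the ray, and we give a short proof that it holds in every other case. The proof maximizes one differentiable function and reads a feasible point off its gradient. It uses no separation or duality theorem, and it does not require bounded uncertainty. The same construction gives a necessary and sufficient condition for feasibility that also covers the endpoint case.

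## I. Introduction

An optimization-based controller certifies stability or safety only at states where its constraints can be met. This is a particular concern when the effect of actuation is uncertain, since one input must then serve every model that the data allow. Feasibility conditions have accordingly been developed for controllers built on Lipschitz bounds [1], Gaussian processes [2], worst-case error bounds [3], and uncertain state estimates [4].

This work concerns the feasibility theorem of Taylor et al. [1, Thm. 2]. Its proof separates a projection of part of the uncertainty set from the origin. It then tunes a gain using the intermediate value theorem and continuity in the Hausdorff metric, and checks three regions in turn. Conic duality [1, Thm. 1] is needed to pass from the resulting robust input to the cone program.

The shortest related argument we know is due to Tan et al. [4, Lem. 1]. They obtain a robust input for a compact convex set that avoids the *closed* ray, by strictly separating the two sets and tilting the hyperplane. That argument leaves the endpoint case open, and it still needs a duality theorem to produce the multipliers of the cone program.

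We use a classical device instead: multipliers can be read off the residuals of a quadratic penalty. It appears in proofs of multiplier rules [5], [6], [7] and in work on theorems of the alternative [8]. Our exact feasibility conditions are of the bounded steepness, or exact penalty, type [9], [10], and are related to consistency criteria for infinite linear systems [11]. We claim no novelty for these general ideas.

**Our contribution:** We penalize the actuation gain together with the misfit to the data. A single unconstrained maximization then yields both the input and the multipliers, replacing both separation and duality. The existence of a maximum and the vanishing of the gradient there are the only optimization facts needed. In Section IV this proves the equivalence of [1], without its boundedness assumption, except when the possible Lie derivatives meet the closed ray only at its endpoint. In that case the printed statement is false in general, so it cannot be proved as it stands. We replace it with an exact criterion, and Section V gives a counterexample satisfying all assumptions of [1].

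## II. Background

This section recalls the setting of [1]. All vector norms are Euclidean.

### A. Control Certificate Functions

The system is $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, unconstrained $u\in\mathbb R^m$, locally Lipschitz $f$ and $g$, and $f(0)=0$.

**Definition 1** (Control Certificate Function). Given $\alpha:\mathbb R\to\mathbb R$, a continuously differentiable $\mathtt C:\mathbb R^n\to\mathbb R$ is a *control certificate function* (CCF) if, at every state:
$$\inf_{u\in\mathbb R^m}\nabla\mathtt C(x)^\top\big(f(x)+g(x)u\big)\le-\alpha(\mathtt C(x)).$$

### B. Model Uncertainty

Only a nominal model $(\hat f,\hat g)$ is available. Its errors are $\tilde f=f-\hat f$ and $\tilde g=g-\hat g$.

**Assumption 1.** $\mathtt C$ is a CCF for the true system.

**Assumption 2.** Global Lipschitz constants $\mathcal L_{\tilde f}$ and $\mathcal L_{\tilde g}$ of the errors are known.

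## III. Data-Driven Robust Control Synthesis

In this section we state the two programs of [1] and record an identity that links them.

Fix a state $x$ and samples $(x_i,u_i,\dot x_i)$, $i=1,\dots,N$, with $N\ge1$. Write:
$$c=\nabla\mathtt C(x),\qquad \tilde F_i=\dot x_i-\hat f(x_i)-\hat g(x_i)u_i,\qquad \epsilon_i=\big(\mathcal L_{\tilde f}+\mathcal L_{\tilde g}\|u_i\|\big)\|x-x_i\|.$$
A *model* is a candidate $z=(A,b)\in\mathbb R^{n\times m}\times\mathbb R^n$ for $(\tilde g(x),\tilde f(x))$. Its gain, drift, and residuals are the affine functions:
$$p(z)=(\hat g(x)+A)^\top c,\qquad q(z)=c^\top(\hat f(x)+b)+\alpha(\mathtt C(x)),\qquad y_i(z)=b+Au_i-\tilde F_i.$$
The uncertainty set is:
$$\mathcal U=\{z:\ \|y_i(z)\|\le\epsilon_i\text{ for all }i\}.$$
It is convex, and by Assumption 2 it contains the true error.

**Definition 2** (Data Robust Programs). Both programs minimize the distance from $u$ to a desired input. The robust program (DR-CCF-OP in [1]) has the constraint:
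$$q(z)+u^\top p(z)\le0\quad\text{for all }z\in\mathcal U.\tag{OP}$$
The cone program (DR-CCF-SOCP in [1]), which we call (SOCP), has variables $w=(u,\lambda_1,\dots,\lambda_N)$, with $\lambda_i\in\mathbb R^n$, and constraints:
$$S(w)\triangleq c^\top\big(\hat f(x)+\hat g(x)u\big)+\alpha(\mathtt C(x))-\sum_i\big(\lambda_i^\top\tilde F_i-\epsilon_i\|\lambda_i\|\big)\le0,\tag{1}$$
$$cu^\top+\sum_i\lambda_iu_i^\top=0,\qquad c+\sum_i\lambda_i=0.\tag{2}$$
A program is *strictly feasible* if it is feasible with "$<0$" in place of "$\le0$". It is *approximately feasible* if, for every $\eta>0$, it is feasible with "$\le\eta$" in place of "$\le0$".

For fixed $w$, consider the following affine function of the model:
$$L_w(z)\triangleq q(z)+u^\top p(z)+\sum_i\big(\lambda_i^\top y_i(z)+\epsilon_i\|\lambda_i\|\big).$$
Its constant term is $S(w)$, and its coefficients of $A$ and $b$ are the two left-hand sides in (2). Therefore:
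$$w\text{ satisfies (2)}\iff\nabla L_w=0\iff L_w\equiv S(w).\tag{3}$$
On $\mathcal U$, each term of the sum in $L_w$ is nonnegative, so (2) implies $q+u^\top p\le S(w)$ there. Thus feasibility of (SOCP), whether ordinary, strict, or approximate, implies the same for (OP).

## IV. Feasibility

In this section we determine when the two programs are feasible. Define the penalty:
$$\Phi(z)\triangleq\|p(z)\|^2+\sum_ie_i(z)^2,\qquad e_i(z)\triangleq\max\{\|y_i(z)\|-\epsilon_i,\,0\}.$$
It is continuously differentiable, and it vanishes exactly at the models in $\mathcal U$ with zero gain.

As $z$ varies, $\xi=(p,y_1,\dots,y_N)$ ranges over an affine subspace $\mathcal X$. The drift $q$ is an affine function of $\xi$, because $q+u_1^\top p-c^\top y_1$ does not depend on $z$. The penalty is the squared distance from $\xi$ to the compact set $\{0\}\times\prod_i\{y:\|y\|\le\epsilon_i\}$. We may therefore regard both as continuous functions on $\mathcal X$, with:
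$$\Phi\to\infty\quad\text{and}\quad q/\Phi\to0\qquad\text{as }\|\xi\|\to\infty.\tag{4}$$

**Lemma 1** (Input and Multipliers from One Model). *For every $\kappa>0$ there are a model $z^\star$ and a solution $w$ of (2) with:*
$$S(w)=q(z^\star)-\kappa\Phi(z^\star),\qquad\|w\|=\kappa\sqrt{\Phi(z^\star)}.$$

*Proof.* By (4), $q-\frac\kappa2\Phi$ attains its maximum at some model $z^\star$. Evaluating at $z^\star$, set:
$$u=-\kappa p,\qquad\lambda_i=-\kappa e_i\frac{y_i}{\|y_i\|}\quad(\lambda_i=0\text{ if }e_i=0),$$
so that $\|w\|^2=\kappa^2\Phi$. These vectors are the gradients of $-\frac\kappa2\|p\|^2$ in $p$ and of $-\frac\kappa2e_i^2$ in $y_i$. By the chain rule, $L_w$ has the same gradient at $z^\star$ as $q-\frac\kappa2\Phi$, namely zero. By (3), $w$ satisfies (2), and:
$$S(w)=L_w(z^\star)=q-\kappa\|p\|^2-\kappa\sum_ie_i\big(\|y_i\|-\epsilon_i\big)=q-\kappa\Phi.\qquad\blacksquare$$

To state the main result, we recall from [1] the set of possible Lie derivatives and the open ray:
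$$\mathcal U_{\mathtt C}=\big\{\big(p(z),\,q(z)-\alpha(\mathtt C(x))\big):z\in\mathcal U\big\},\qquad\mathcal R=\{0_m\}\times\big(-\alpha(\mathtt C(x)),\infty\big).$$
Let $\overline{\mathcal R}$ be the closure of $\mathcal R$. Then $\mathcal U_{\mathtt C}$ avoids $\mathcal R$ exactly when $q\le0$ on $\{\Phi=0\}$, and it avoids $\overline{\mathcal R}$ exactly when $q<0$ on $\{\Phi=0\}$.

**Theorem 1** (Feasibility of the Cone Program). *In the setting of Section III, with $\mathcal U$ bounded or not, (SOCP) is:*

- *(a) strictly feasible if and only if $\mathcal U_{\mathtt C}\cap\overline{\mathcal R}=\emptyset$;*
- *(b) approximately feasible if and only if $\mathcal U_{\mathtt C}\cap\mathcal R=\emptyset$;*
- *(c) feasible if and only if, for some $M\ge0$, every model satisfies $q\le M\sqrt\Phi$.*

*In particular, unless $\mathcal U_{\mathtt C}\cap\overline{\mathcal R}$ consists of the endpoint alone, (SOCP) is feasible if and only if $\mathcal U_{\mathtt C}\cap\mathcal R=\emptyset$.*

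One may think of an adversary who seeks a large drift, but pays for contradicting the data and for leaving the controller any gain. Lemma 1 turns the adversary's best model into the controller's reply.

*Proof.*

*1) Necessity:* Let $w$ satisfy (2). Since $\lambda_i^\top y_i+\epsilon_i\|\lambda_i\|\ge-\|\lambda_i\|e_i$, identity (3) and the Cauchy–Schwarz inequality give, for every model:
$$q\le S(w)+\|w\|\sqrt\Phi.$$
This proves necessity in (c). Restricting to $\{\Phi=0\}$ proves it in (a) and (b).

*2) Sufficiency:* (a) By hypothesis, $\Phi>0$ on the closed set $\{q\ge0\}\subseteq\mathcal X$. The ratio $q/\Phi$ is continuous on this set, and hence bounded by (4). So some $\kappa>0$ satisfies $q<\kappa\Phi$ there, and this inequality is automatic where $q<0$. Lemma 1 now gives a solution of (2) with $S(w)<0$.

(b) Lowering the constant $\alpha(\mathtt C(x))$ by $\eta>0$ lowers both $q$ and $S$ by $\eta$. Part (a) then applies and gives $S(w)<\eta$.

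(c) For $\kappa=1,2,\dots$, Lemma 1 gives solutions $w_\kappa$ of (2) with:
$$S(w_\kappa)\le\|w_\kappa\|\big(M-\|w_\kappa\|\big)/\kappa.$$
If $\|w_\kappa\|\ge M$ for some $\kappa$, that $w_\kappa$ is feasible. Otherwise the sequence is bounded and $S(w_\kappa)\le M^2/\kappa$, so any of its limit points is feasible.

The final assertion follows from sufficiency in (a) and necessity in (b). $\blacksquare$

The robust program obeys the same ray conditions, and its exact criterion involves only $\mathcal U$.

**Theorem 2** (Feasibility of the Robust Program). *Parts (a) and (b) of Theorem 1 also hold for (OP). Moreover, (OP) is feasible if and only if, for some $M\ge0$, we have $q\le M\|p\|$ on $\mathcal U$.*

*Proof.*

*1) Necessity:* For (a) and (b), evaluate the constraint at the models in $\mathcal U$ with $p=0$. For the last claim, take $M=\|u\|$.

*2) Sufficiency:* Parts (a) and (b) pass from (SOCP) to (OP), as noted after (3). For the last claim, the image of $\mathcal U$ in $\mathcal X$ is nonempty and closed, and $\Phi=\|p\|^2$ on it. By (4), $q-\frac\kappa2\|p\|^2$ has a maximizer $z^\star$ over $\mathcal U$. Its derivative at $z^\star$ along the segment toward any $z\in\mathcal U$ is nonpositive. With $u=-\kappa p(z^\star)$, this reads:
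$$q(z)+u^\top p(z)\le q(z^\star)-\kappa\|p(z^\star)\|^2.\tag{5}$$
The right-hand side is at most $\|u\|(M-\|u\|)/\kappa$, and we conclude as in Theorem 1(c). $\blacksquare$

*Remark 1.* For a nonempty compact convex set of pairs $(p,q)$ avoiding $\{0\}\times[0,\infty)$, which is the setting of [4, Lem. 1] up to sign, the argument takes two sentences. Compactness gives $\kappa>0$ with $q<\kappa\|p\|^2$ on the set. If $(p^\star,q^\star)$ maximizes $q-\frac\kappa2\|p\|^2$ over the set, then $u=-\kappa p^\star$ is strictly feasible by the first-order condition (5).

## V. Examples

To show that the exception in Theorem 1 cannot be removed, we consider a planar system with state $x=(s_1,s_2)$ and a scalar input:
$$f(x)=(0,s_2),\qquad\hat f=0,\qquad g=\hat g=(4,0),\qquad\mathtt C(x)=s_1,\qquad\alpha(r)=r.$$
Assumption 1 holds because $\nabla\mathtt C^\top g=4$. Assumption 2 holds with $\mathcal L_{\tilde f}=1$ and $\mathcal L_{\tilde g}=0$. We work at $x=0$ and write the single column of $A$ as $a$, so that $p=4+a_1$ and $q=b_1$.

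**Example 1** (Avoiding the Open Ray Is Not Sufficient). Sample the inputs $1$ and $-1$ at the state $(-3,4)$, and the input $0$ at the state $(-3,-4)$. Every $\epsilon_i$ equals $5$, and $\mathcal U$ is the bounded set given by:
$$\|b-(0,4)\pm a\|\le5,\qquad\|b+(0,4)\|\le5.\tag{6}$$

We first check the ray condition. If a model in $\mathcal U$ has $p=0$, then $\|a\|\ge4$. The parallelogram law gives $\|b-(0,4)\|^2+\|a\|^2\le25$, so $\|b-(0,4)\|\le3$. This disc meets the disc $\|b+(0,4)\|\le5$ only at $b=(0,1)$, where $q=0$. Hence $\mathcal U_{\mathtt C}\cap\mathcal R=\emptyset$.

We next show infeasibility. For $t$ near $0$, set:
$$b=(5\sin t,\ 5\cos t-4),\qquad d=b-(0,4),\qquad a=\sqrt{25/\|d\|^2-1}\ (d_2,-d_1).$$
Then $a\perp d$ and $\|a\|^2+\|d\|^2=25$, so all three constraints in (6) hold with equality. Along this curve:
$$q=5\sin t,\qquad p=4+(5\cos t-8)\sqrt{\frac{25}{89-80\cos t}-1}.$$
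The function $p$ is smooth near $0$, even, and zero at $t=0$, so $p=O(t^2)$. For any fixed input $u$ we thus have $q+up=5t+O(t^2)>0$ for small $t>0$. Both (OP) and (SOCP) are infeasible, contrary to [1, Thm. 2].

*Remark 2.* The proof in [1] asserts that no model in $\mathcal U$ with $q\ge0$ has zero gain, whereas its hypothesis excludes zero gain only when $q>0$. The model at $t=0$ lies in this gap. The choice $\mathcal L_{\tilde g}=0$ is inessential: taking $\mathcal L_{\tilde g}=1/4$ and moving the first two samples to the state $(0,4)$ gives the same set (6).

**Example 2** (The Uncertainty Set Does Not Decide the Endpoint Case). Sample the input $0$ at the states $(0,5)$ and $(0,-5)$, and the input $1$ at $(0,5)$. The first two samples confine $b$ to two tangent discs, so:
$$\mathcal U=\{(a,b):\ b=0,\ \|a-(0,5)\|\le5\}.$$
Here $q=0$ on $\mathcal U$, so $u=0$ satisfies (OP). However, as $t\downarrow0$, the models $a=(-4,5)$, $b=(t,0)$ have $q=t$ and:
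$$\sqrt\Phi=\sqrt2\,\big(\sqrt{25+t^2}-5\big)=O(t^2).$$
By Theorem 1(c), (SOCP) is infeasible. The equivalence of the two programs in [1, Thm. 1] therefore needs a constraint qualification.

Now replace the first two samples by one sample of the input $0$ at the state $0$. The set $\mathcal U$ is unchanged, but (SOCP) becomes feasible: take $u=0$, with multiplier $-c$ on the new sample and $0$ on the other. Thus no condition on $\mathcal U$ or $\mathcal U_{\mathtt C}$ alone characterizes feasibility of (SOCP). This is why Theorem 1(c) involves models outside $\mathcal U$.

## VI. Conclusion

Maximizing one penalized drift settles pointwise feasibility of the controller of [1], for unconstrained inputs and with no boundedness assumption on the uncertainty. Avoiding the closed ray is equivalent to strict feasibility, and avoiding the open ray is equivalent to approximate feasibility. Feasibility itself is equivalent to a linear bound on the drift in terms of the gain and the misfit to the data. Input limits and feasibility along closed-loop trajectories are not addressed here.
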